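\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tr}{\widetilde{r}}

\title{A Short Proof of the Recovery Guarantee for Kernel-based Clustering under Non-parametric Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Few exact recovery guarantees for kernel-based clustering allow mixture components of arbitrary shape. Vankadara, Bordt, von Luxburg and Ghoshdastidar gave one: kernel k-center, farthest-first k-means and linkage recover the planted partition when the maximum mean discrepancy between components exceeds four times the cluster radius. Their proof uses an exact equivalence with density clustering and the consistency of kernel density estimates. We give a self-contained proof of about one page that needs neither. The statement involves three kernels that are uniformly close to each other. Once they are replaced by a single kernel, only a variance bound and the triangle inequality remain. The proof keeps the constant four, needs no densities, and imposes no rate on the bandwidth. We also obtain an exponential bound on the failure probability, reprove the accompanying negative results, and show that no constant below four works for k-center for all numbers of clusters.
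\end{abstract}

\section{INTRODUCTION}

Model-based clustering treats the data as a sample from a mixture and asks for the partition of the sample by generating component. When the components have no prescribed form, the mixture does not determine them, and a further assumption is needed. \citet{aragam} use regularity and separation to make such mixtures identifiable. \citet{schiebinger} analyze spectral clustering when the components overlap little and are individually hard to split. \citet{vankadara} measure separation by the maximum mean discrepancy (MMD). Their main theorem (Theorem 2 in their paper) says that three Gaussian kernel algorithms recover the planted partition once the separation exceeds four times the cluster radius. They complement it with two negative results. MMD separation has since been used for clustering with bandit feedback \citep{thuot}, but we know of no other proof of their theorem.

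Their proof first turns each data point into a Gaussian density. A Fourier computation shows that clustering these densities is the same as kernel clustering of the data. The cluster means are then kernel density estimates, and their convergence in MMD is deduced from uniform consistency \citep{gine,einmahl}, Scheff\'e's theorem, and the fact that the Gaussian MMD metrizes weak convergence. Three propositions, one per algorithm, complete the argument.

The tools we use in its place are standard. The variance and concentration bounds for empirical mean embeddings can be found in \citet{gretton} and \citet{tolstikhin}. Smoothing two measures is known to amount to changing the kernel of the MMD \citep[see, e.g.,][]{vashistha}, and \citet{christmann} study uniform perturbations of the kernel in supervised learning. Our geometric step is a form of the familiar principle that clustering is easy when all within-cluster distances are smaller than all between-cluster distances. Versions of it appear in \citet{chen}, \citet{balcan}, \citet{little} and \citet{aragam}, and the farthest-first argument goes back to \citet{gonzalez}. \citet{vankadara} use this principle as well. Our contribution is the reduction that makes these elementary facts sufficient.

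\subsection{Contributions}

\textbf{A short proof of recovery.}
\begin{enumerate}
\item We prove the \textbf{sufficient condition of \citet{vankadara} at full strength}, for all three algorithms, without density estimation, weak convergence, Fourier analysis or a closed form for the smoothed kernel (Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the entire proof.
\end{enumerate}
\textbf{Complements.} The proof of Theorem~\ref{thm:main} does not depend on the following results.
\begin{enumerate}
\setcounter{enumi}{1}
\item We show that the condition is equivalent to a \textbf{deterministic inequality for the components}, and that it forces an exponentially small failure probability (Theorem~\ref{thm:population}).
\item We derive \textbf{both negative results} of \citet{vankadara} from one Taylor expansion. The same expansion shows that the constant four is \textbf{optimal for k-center} when the number of clusters is unrestricted, as they conjectured (Theorem~\ref{thm:negative}).
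\end{enumerate}

\section{FORMAL SETTING AND BACKGROUND}

Fix $K\ge2$, Borel probability measures $\gamma_1,\dots,\gamma_K$ on $\R^d$, and weights $\lambda_k>0$ summing to one. Write $\Lambda=\sum_k\lambda_k\delta_{\gamma_k}$ for the mixing measure. An event holds \emph{w.h.p.} if its probability tends to one as $n\to\infty$.

\medskip\noindent\textbf{Planted partition.}
Independently for $i=1,\dots,n$, draw a label $\sigma^*(i)$ with $\PP(\sigma^*(i)=k)=\lambda_k$, and then draw $x_i\sim\gamma_{\sigma^*(i)}$. The \emph{classes} $c_k=\{i:\sigma^*(i)=k\}$ form the planted partition. Put $n_k=|c_k|$ and, when $n_k\ge1$, let $P_k=n_k^{-1}\sum_{i\in c_k}\delta_{x_i}$. Recovery means returning this partition, up to the names of the labels.

\medskip\noindent\textbf{Background on kernels.}
By a \emph{kernel} we mean a continuous function $h(x,y)=\langle\phi_h(x),\phi_h(y)\rangle$, where the feature map $\phi_h$ takes values in the unit ball of a real Hilbert space. For probability measures $P,Q$, the mean embedding is $\mu^h_P=\int\phi_h\,dP$ and the MMD is $\rho_h(P,Q)=\norm{\mu^h_P-\mu^h_Q}$. Expanding the square gives
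\begin{equation}\label{eq:mmd}
\rho_h(P,Q)^2=\iint h\;d(P-Q)\,d(P-Q).
\end{equation}
The \emph{separation} and the \emph{radius} with respect to $h$ are
\[
\Delta_h=\min_{k\ne l}\rho_h(\gamma_k,\gamma_l),
\qquad
r_h=\max_{i\le n}\rho_h\big(\delta_{x_i},P_{\sigma^*(i)}\big).
\]

\noindent\textbf{Gaussian kernels and smoothing.}
Let $g_\eta(x,y)=\exp(-\norm{x-y}^2/\eta)$. Fix $\zeta>0$ and a sequence $\beta=\beta_n>0$, and abbreviate
\[
\rho=\rho_{g_\zeta},\qquad \Delta=\Delta_{g_\zeta},\qquad g=g_{\zeta+4\beta^2}.
\]
Let $\psi_x=\mathcal N(x,\beta^2I)$ and $\widehat\gamma_k=n_k^{-1}\sum_{i\in c_k}\psi_{x_i}$. The condition of \citet{vankadara} is expressed through the \emph{smoothed radius}
\[
\tr=\max_{i\le n}\rho\big(\psi_{x_i},\widehat\gamma_{\sigma^*(i)}\big).
\]

\section{RECOVERY GUARANTEES FOR KERNEL-BASED CLUSTERING}

\textbf{Algorithms.}
Running an algorithm with kernel $g$ means applying it to the vectors $z_i=\phi_g(x_i)$. We call the parts of a candidate partition \emph{blocks}. Ties are broken arbitrarily.
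\begin{itemize}
\item \textbf{k-center (CTR)} minimizes, over partitions into at most $K$ blocks, the largest distance from a point to the mean of its block.
\item \textbf{k-means (KMN)} minimizes the sum of the squares of these distances.
\item \textbf{Farthest-first k-means (FFK)} takes a uniformly random data point as its first seed. Until it has $K$ seeds, it adds a point whose distance to the nearest seed is largest. It assigns each point to its nearest seed, and then repeats Lloyd's step (reassignment to the nearest block mean) until nothing changes.
\item \textbf{Linkage (LNK)} starts from singletons and merges two blocks of smallest linkage value until $K$ blocks remain. We allow any linkage value that lies between the smallest and the largest distance from a point of one block to a point of the other. This includes single, complete and average linkage. It also includes averaging the values of $g$, which amounts to using the root mean square distance.
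\end{itemize}

\noindent\textbf{Main results.}
We begin with the recovery guarantee.

\begin{theorem}[\textbf{Sufficient condition for recovery by CTR, FFK and LNK}]\label{thm:main}
Fix $\zeta>0$ and let $\beta\to0$. Suppose that, for some $\epsilon>0$,
\begin{equation}\label{eq:sep}
\PP\big(\Delta>4\tr+\epsilon\big)\longrightarrow1\qquad(n\to\infty).
\end{equation}
Then w.h.p.\ CTR, FFK and LNK with kernel $g$ all recover the planted partition, for every choice of the first seed and every way of breaking ties.
\end{theorem}

This is Theorem 2 of \citet{vankadara} with two assumptions removed: that the components have densities, and that $n\beta^d/\log n\to\infty$.

Condition \eqref{eq:sep} specifies no rate of convergence, but it implies one. Define the population radius
\[
R=\max_k\ \operatorname*{ess\,sup}_{x\sim\gamma_k}\ \rho(\delta_x,\gamma_k).
\]

\begin{theorem}[\textbf{Population form of the condition}]\label{thm:population}
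Let $\beta\to0$. Then \eqref{eq:sep} holds for some $\epsilon>0$ if and only if $\Delta>4R$. In that case, put $t=(\Delta-4R)/7$ and $\lambda=\min_k\lambda_k$. For all large $n$, the recovery in Theorem~\ref{thm:main} fails with probability at most
\[
K\big(e^{-n\lambda^2/2}+e^{-n\lambda t^2/16}\big).
\]
\end{theorem}

The last result shows that k-means cannot be added to Theorem~\ref{thm:main}, and that the constant cannot be lowered for any of the three algorithms.

\begin{theorem}[\textbf{Limits of recovery}]\label{thm:negative}
Fix $\zeta>0$ and any sequence $\beta$, and run the algorithms with kernel $g$. In each case below there is a mixing measure, whose components have densities, with the stated properties.
\begin{enumerate}
\item[(a)] Given $C>0$: $K=2$, the inequality $\Delta>C\tr$ holds for every sample from the supports of the components, and KMN fails w.h.p.
\item[(b)] Given $0<C<4$: $K=2$, the inequality $\Delta>C\tr$ holds w.h.p., and the failure probabilities of FFK and LNK tend to $1/2$ and $1$, respectively.
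\item[(c)] Given $0<C<4$ and $d\ge2$: for a suitable $K$, the inequality $\Delta>C\tr$ holds w.h.p.\ and CTR fails w.h.p.
\end{enumerate}
\end{theorem}

Part (a) is Theorem 1 of \citet{vankadara}. Part (b) implies their Theorem 3: since $\tr\le2$, taking $C\ge4-\epsilon/2$ gives $\Delta>4\tr-\epsilon$. For both parts we use their point configurations. Part (c) proves their conjecture on k-center, read as a statement about constants that are valid for all $K$.

\section{REDUCTION TO A SINGLE KERNEL}

Smoothing the data can be viewed as a change of kernel. Define
\[
\tg(x,y)=\iint g_\zeta\,d\psi_x\,d\psi_y .
\]
This is the kernel with feature map $x\mapsto\mu^{g_\zeta}_{\psi_x}$. Since the embedding is linear, $\tr=r_{\tg}$. Theorem~\ref{thm:main} thus involves three kernels: $g_\zeta$ for the separation, $\tg$ for the radius, and $g$ for the algorithms. Because \eqref{eq:sep} has a margin $\epsilon$, it is enough to know that they are close.

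\begin{lemma}[\textbf{The three MMDs agree in the limit}]\label{lem:kernel}
As $\beta\to0$, both $\rho_g(P,Q)$ and $\rho_{\tg}(P,Q)$ converge to $\rho(P,Q)$, uniformly over all probability measures $P,Q$.
\end{lemma}

We can therefore read the hypothesis in the feature space where the algorithms run. There the mean of a class is an unbiased estimate of the embedding of its component, with variance at most $1/n_k$. The rest is geometry.

\begin{lemma}[\textbf{Recovery from separated means}]\label{lem:geometry}
Let points $z_1,\dots,z_n$ of a Hilbert space be divided into $K$ nonempty classes. Suppose that every point is within distance $r$ of the mean of its class, and that the class means are pairwise more than $4r$ apart. Then CTR, FFK and LNK return these classes, for every first seed and every way of breaking ties.
\end{lemma}

Table~\ref{tab:compare} lists what each step replaces.

\begin{table}[ht]
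\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Step & \citet{vankadara} & This paper\\
\midrule
Relating the kernels & Gaussian convolution, Fourier transforms, spectral description of the feature space & Two Lipschitz bounds\\[3pt]
Convergence of the class means & Uniform consistency of density estimates, Scheff\'e's theorem, metrization of weak convergence & Variance of a sample mean\\[3pt]
The algorithms & Three propositions, with a matching of centers to balls for k-center & One lemma, with k-center settled by counting blocks\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{DISCUSSION AND FUTURE WORK}

The equivalence between data clustering and density clustering found by \citet{vankadara} is exact for every $\beta$ and is of independent interest. Our proof shows that their recovery guarantee does not depend on it.

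\medskip\noindent\textbf{Regularity of the components.}
Avoiding density estimation also closes a small gap. Gaussian kernel density estimates are continuous, so they can converge uniformly only to a continuous density. The uniform convergence invoked in the original proof therefore fails for some admissible components, such as uniform distributions on intervals. One could repair that step with results on density estimates in weak metrics \citep{sriperumbudur}. The variance bound used here holds for every probability measure.

\medskip\noindent\textbf{Beyond the Gaussian kernel.}
In the proof of Theorem~\ref{thm:main}, the form of the kernel matters only in Lemma~\ref{lem:kernel}. The remaining steps show that for any sequence of kernels $h=h_n$, the three algorithms with kernel $h$ recover the planted partition w.h.p.\ whenever $\Delta_h>4r_h+\epsilon$ w.h.p.\ for a fixed $\epsilon>0$.

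\medskip\noindent\textbf{A fixed number of clusters.}
In Theorem~\ref{thm:negative}(c), $K$ grows as $C$ approaches four. \citet{vankadara} remark that the constant three suffices for k-center when $K=2$. We do not determine the best constant for each fixed $K$.

\clearpage
\appendix

\section{Sufficient condition for recovery (Proof of Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kernel}}]
The measure $|P-Q|$ has mass at most $2$, and $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. So \eqref{eq:mmd} gives, for every kernel $h$,
\[
|\rho_h(P,Q)-\rho(P,Q)|^2\le4\norm{h-g_\zeta}_\infty .
\]
For $\eta\ge\zeta$ and $u\ge0$ we have $0\le\partial_\eta e^{-u/\eta}\le1/\zeta$. Hence $\norm{g-g_\zeta}_\infty\le4\beta^2/\zeta$.

Next, $\tg(x,y)=\E\,g_\zeta(x+\beta\xi,y+\beta\xi')$ for independent standard normal vectors $\xi,\xi'$, and the function $v\mapsto e^{-\norm{v}^2/\zeta}$ is $\zeta^{-1/2}$-Lipschitz. Hence $\norm{\tg-g_\zeta}_\infty\le\beta\zeta^{-1/2}\,\E\norm{\xi-\xi'}$. Both bounds tend to zero with $\beta$.
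\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:geometry}}]
By the triangle inequality,
\begin{equation}\label{eq:threshold}
\norm{z_i-z_j}\le2r\quad\Longleftrightarrow\quad i\text{ and }j\text{ lie in the same class}.
\end{equation}
Call a block \emph{pure} if it is contained in one class. A partition into at most $K$ pure blocks must be the partition into classes, since each of the $K$ classes needs a block of its own.

\emph{CTR.} The classes have objective value at most $r$, so an optimal partition does too. Its blocks have diameter at most $2r$, and by \eqref{eq:threshold} they are pure.

\emph{LNK.} Singletons are pure. Among more than $K$ pure blocks, two lie in the same class and have linkage value at most $2r$. Blocks in different classes have linkage value greater than $2r$. So every merge preserves purity, until $K$ blocks remain.

\emph{FFK.} By \eqref{eq:threshold}, a point is more than $2r$ from all current seeds exactly when its class has no seed. So the $K$ seeds fall in distinct classes, and each point is assigned to the seed of its class. Lloyd's step changes nothing, because each point is within $r$ of its own class mean and more than $3r$ from the others.
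\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Recall that $\tr=r_{\tg}$. By Lemma~\ref{lem:kernel}, $\Delta_g-\Delta\to0$ and $r_g-\tr\to0$, uniformly over samples. So \eqref{eq:sep} gives
\begin{equation}\label{eq:sepg}
\Delta_g>4r_g+\epsilon/2\qquad\text{w.h.p.}
\end{equation}
By the law of large numbers, w.h.p.\ the labels satisfy $n_k\ge n\lambda_k/2$ for all $k$. Condition on such labels. The vectors $z_i=\phi_g(x_i)$ with $i\in c_k$ are then independent, with mean $\mu^g_{\gamma_k}$ and norm $1$. Their average is $\mu^g_{P_k}$, so
\begin{equation}\label{eq:variance}
\E\big[\rho_g(P_k,\gamma_k)^2\,\big|\,\sigma^*\big]
=\frac{1-\norm{\mu^g_{\gamma_k}}^2}{n_k}\le\frac{2}{n\lambda_k}.
\end{equation}
By Markov's inequality, w.h.p.\ $\rho_g(P_k,\gamma_k)\le\epsilon/4$ for all $k$. With \eqref{eq:sepg}, this shows that w.h.p.\ all classes are nonempty and
\[
\norm{\mu^g_{P_k}-\mu^g_{P_l}}\ge\Delta_g-\epsilon/2>4r_g\qquad\text{for all }k\ne l.
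\]
Lemma~\ref{lem:geometry} with $r=r_g$ completes the proof.
\end{proof}

\section{Population form of the condition (Proof of Theorem~\ref{thm:population})}

We use the bounded differences inequality \citep{mcdiarmid}. If a function $F$ of $m$ independent variables changes by at most $b$ when one variable is changed, then $\PP(F-\E F\ge u)\le\exp(-2u^2/(mb^2))$ for all $u>0$.

\begin{proof}
The variables $\rho(\delta_{x_i},\gamma_{\sigma^*(i)})$ are i.i.d.\ with essential supremum $R$. Their maximum $R_n$ over $i\le n$ therefore satisfies $R_n\le R$ and $R_n\to R$ almost surely. Let $e_n$ be the maximum of $\rho_g(P_k,\gamma_k)$ over the nonempty classes. Lemma~\ref{lem:kernel} and the triangle inequality give
\begin{equation}\label{eq:radius}
|r_g-R_n|\le e_n+o(1),
\end{equation}
where the $o(1)$ term is deterministic. By \eqref{eq:variance}, $e_n\to0$ in probability. So $r_g$, and with it $\tr$, converges to $R$ in probability. Thus \eqref{eq:sep} implies $\Delta\ge4R+\epsilon$. Conversely, $\Delta>4R$ implies \eqref{eq:sep} with $\epsilon=(\Delta-4R)/2$.

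Now let $\Delta-4R=7t>0$. When all classes are nonempty, \eqref{eq:radius} gives, almost surely,
\[
\min_{k\ne l}\rho_g(P_k,P_l)-4r_g\ \ge\ \Delta_g-2e_n-4r_g\ \ge\ 7t-6e_n-o(1).
\]
For large $n$, Lemma~\ref{lem:geometry} therefore applies if all classes are nonempty and $e_n\le t$.

The bounded differences inequality for $-n_k$ gives $\PP(n_k<n\lambda_k/2)\le e^{-n\lambda^2/2}$. Condition on labels with $n_k\ge n\lambda_k/2$. By \eqref{eq:variance}, $\rho_g(P_k,\gamma_k)$ has mean at most $t/2$ for large $n$. Changing one point of the class changes it by at most $2/n_k$. So it exceeds $t$ with probability at most $e^{-n_kt^2/8}\le e^{-n\lambda t^2/16}$. A union bound over $k$ finishes the proof.
\end{proof}

\section{Limits of recovery (Proof of Theorem~\ref{thm:negative})}

On sets that are small relative to the bandwidth, the Gaussian MMD is close to a multiple of the distance between the means. This is well known \citep[see, e.g.,][Appendix E]{jacobs}. We prove the uniform version that we need, and then give three Euclidean examples.

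\subsection{Reduction to Euclidean configurations}

Fix finitely many distinct \emph{sites} $v_j\in\R^d$, with positive weights summing to one, and divide them into $K$ groups. For small $s>0$, the balls $B_j$ with center $sv_j$ and radius $s^2$ are disjoint. Spread the weight of $v_j$ uniformly over $B_j$. Let $\lambda_k\gamma_k$ be the part of the resulting measure that comes from group $k$.

For a probability measure $P$ on $\bigcup_jB_j$, put $v(P)=\sum_jP(B_j)v_j$. In this subsection the implied constants depend only on the sites and on $\zeta$. For $\eta\ge\zeta$ and $x,y\in\bigcup_jB_j$,
\[
g_\eta(x,y)=1-\norm{x-y}^2/\eta+O(s^4/\eta^2).
\]
Insert this into \eqref{eq:mmd}. Terms that depend on at most one of $x,y$ integrate to zero, so
\[
\frac\eta2\,\rho_{g_\eta}(P,Q)^2=\Big\lVert\int x\,d(P-Q)\Big\rVert^2+O(s^4).
\]
Since $\int x\,dP=s\,v(P)+O(s^2)$, taking square roots gives
\begin{equation}\label{eq:linear}
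\frac{\sqrt{\eta/2}}{s}\,\rho_{g_\eta}(P,Q)=\norm{v(P)-v(Q)}+O(s),
\end{equation}
uniformly over $\eta\ge\zeta$ and over $P,Q$ supported on the balls.

The \emph{ideal sample} is obtained by replacing each point of $B_j$ with $v_j$. Let $r_0$ be its largest Euclidean distance from a point to its class mean, and let $\Delta_0=\min_{k\ne l}\norm{v(\gamma_k)-v(\gamma_l)}$. Equation \eqref{eq:linear} has two consequences.

First, take $\eta=\zeta+4\beta^2$. After a common rescaling, every distance between points or block means in the feature space of $g$ is within $O(s)$ of its ideal value. The same holds for the CTR objective and for the KMN objective divided by $n$. A comparison that holds in the ideal sample with a fixed positive margin therefore holds in the actual sample once $s$ is small, uniformly in $n$ and $\beta$.

Second, $\tr\le r_{g_\zeta}$ for every $\beta$. Indeed, $\psi_{x_i}-\widehat\gamma_k$ is an average of translates of $\delta_{x_i}-P_k$, and by \eqref{eq:mmd} the $g_\zeta$-embeddings of these translates all have the same norm. Now take $\eta=\zeta$ in \eqref{eq:linear}. If $\Delta_0-Cr_0$ is at least a fixed positive number, then $\Delta>C\tr$ once $s$ is small.

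In each example below we fix the sites and weights first, then a small $s$, and then let $n\to\infty$. The limits hold in probability, because the fraction of the sample at each site tends to its weight.

\subsection{Proof for KMN}

On a line, take the groups $\{0,1\}$ and $\{D\}$, where $D=C+2$. Give $D$ weight $w$ and each of the other sites weight $(1-w)/2$, with $w>0$ so small that $w(D-1)^2<(1-w)/4$. Then $\Delta_0=C+3/2$, and $r_0\le1$ for every sample.

The ideal cost per point of the planted partition tends to $(1-w)/4$. The partition $\{0\},\{1,D\}$ has limiting cost per point at most $w(D-1)^2$, as one sees by using $1$ in place of the mean of its second block. So w.h.p.\ the planted partition is not optimal. This proves (a). \qed

\subsection{Proof for FFK and LNK}

Let $0<a<\min(1,4-C)$. On a line, take the groups $\{0,2\}$ and $\{4-a,6-a\}$, with equal weights on the four sites. Then $\Delta_0=4-a>C$ and $r_0\to1$. W.h.p.\ every site is occupied.

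LNK first merges the points of each site. It then merges the two middle sites, whose distance $2-a$ is strictly the smallest. They belong to different classes, so LNK fails.

For FFK, suppose that the first seed is at $0$. The second is then at $6-a$, and the initial partition is the planted one. Its means tend to $1$ and $5-a$, so Lloyd's step preserves it.

Suppose instead that the first seed is at $2$. The second is again at $6-a$, but the initial partition is $\{0,2,4-a\},\{6-a\}$. Its means tend to $2-a/3$ and $6-a$. Their midpoint $4-2a/3$ lies strictly between $4-a$ and $6-a$, so Lloyd's step preserves this wrong partition.

The other two starting sites are symmetric to these. Hence, outside an event of vanishing probability, FFK fails exactly when it starts at a middle site. This has probability $1/2$, which proves (b). \qed

\subsection{Proof for CTR}

Choose $K\ge3$ and $a\in(0,1)$ with $2-a+2\cos(\pi/K)>C$. In a plane, take the equiangular $2K$-gon whose sides have lengths $2$ and $2-a$ alternately. Its vertices are the sites, with equal weights, and each group consists of the two ends of a long side.

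The midpoints of the long sides form a regular $K$-gon. Since each exterior angle of the $2K$-gon is $\pi/K$, the side of this $K$-gon is
\[
\Delta_0=2-a+2\cos(\pi/K)>C.
\]
The ideal CTR objective of the planted partition is $r_0\to1$. Pairing the sites along the short sides also gives $K$ blocks, and its objective tends to $1-a/2$. So w.h.p.\ the planted partition is not optimal. This proves (c). \qed

\end{document}
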